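# PREDICTIVE DENSITY ESTIMATION FOR A SINGLE FUTURE OBSERVATION IN NONNORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

Consider a regression $X=A\beta+\varepsilon$ with $p$ coefficients and independent errors from a known density $f$, and the problem of estimating the density of one future response at a design point $b$ under Kullback–Leibler loss. For normal errors, the minimax uniform prior Bayes procedure is admissible whatever the value of $p$. We show that, for $p\ge3$, the normal is the only density satisfying $f(t)\le Ce^{-\lambda|t|}$ with this property. For every other such $f$ and every full rank $A$, the procedure is strictly dominated for all $b$ outside an algebraic cone of measure zero. For $p\le2$ it is admissible under every such $f$. For Laplace and logistic errors, and for Student errors with more than two degrees of freedom, we give explicit dominating priors for $p\ge3$ and almost every $b$. In the first two cases these priors can be proper when $p\ge5$.

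## 1. INTRODUCTION

Our setting is the linear model

$$X=A\beta+\varepsilon,\qquad Y=B\beta+\varepsilon^*, \tag{1}$$

where $X$ is observed and $Y$ is to be predicted. The fixed matrix $A$ is $m\times p$ of rank $p$, with rows $a_i'$, and the fixed matrix $B$ is $n\times p$, with rows $b_k'$. The $m+n$ errors are independent with a completely known density $f$. Throughout, $f$ is bounded and has finite variance. Where indicated, we also require that

$$f(t)\le Ce^{-\lambda|t|}\quad\text{for some } C,\lambda>0. \tag{2}$$

This covers the normal, Laplace, logistic, Gumbel and uniform densities and all finite normal mixtures. No smoothness or symmetry is assumed.

A predictive estimate $\hat p(y|x)$ of $p(y|\beta)$ is judged by its Kullback–Leibler (KL) risk

$$R_{KL}(\beta,\hat p)=E_\beta\log\frac{p(Y|\beta)}{\hat p(Y|X)},$$

and a prior $\pi$ yields the Bayes estimate

$$\hat p_\pi(y|x)=\frac{\int p(x|\beta)p(y|\beta)\pi(\beta)\,d\beta}{\int p(x|\beta)\pi(\beta)\,d\beta}.$$

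The benchmark is $\hat p_U$, obtained from $\pi\equiv1$, which has constant risk and is minimax (Liang and Barron, 2004).

For normal errors, George and Xu (2008) extended the results of Komaki (2001) and George, Liang, and Xu (2006) to regression. Their sufficient condition on the prior for improving on $\hat p_U$ is

$$\operatorname{trace}\{H(\pi(\beta))[\Sigma_A-\Sigma_C]\}\le0, \tag{3}$$

where $H$ denotes the Hessian, and $\Sigma_A$ and $\Sigma_C$ are the covariance matrices of the least squares estimates based on $X$ and on $(X,Y)$. The matrix $\Sigma_A-\Sigma_C$ has the same rank as $B$. Thus (3) is of use only with at least three future observations, as Kobayashi and Komaki (2008) also noted. In the commonest forecasting problem, where $B=b'$ is a single row, $\hat p_U$ is admissible however many predictors there are.

Is this because only one number is being predicted, or because the errors are normal? Under normality, the new observation always moves the estimate of $\beta$ along the fixed direction $\Sigma_Ab$. Under other laws, the direction may depend on the data, so that one observation can affect many directions. We show that normality is indeed responsible. If $p\ge3$ and $f$ is any nonnormal density satisfying (2), then for every $A$ and almost every $b$, $\hat p_U$ is inadmissible.

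In Section 2, we obtain a Fourier criterion for dominating $\hat p_U$ under (2). In Section 3, we show that its failure on a large set of design points forces $f$ to be normal, which gives the result just stated. The dominating procedure there is not explicit. In Section 4, we extend the role of $\Sigma_A-\Sigma_C$ to nonnormal errors and obtain explicit dominating priors for Laplace, logistic and Student errors. In Section 5, we treat the admissible cases and arrive at a characterization of the normal law.

Finite sample domination of $\hat p_U$ is known for some nonnormal location problems. See Li and Komaki (2026) for Gamma and shifted exponential models, and Takanashi and McAlinn (2026) for infinitely divisible models. In the finite variance cases of those papers, the future observation has at least three coordinates. The closest precedent for our result is in point estimation. Portnoy (1975) and Berger (1976a, 1976b, 1976c), following a conjecture of Stein, showed that nuisance location parameters can make the best invariant estimator of one or two coordinates inadmissible. Their results hold for particular examples or under conditions on the moment structure, and for one coordinate the critical dimension is four. Here the critical dimension is three, the training design is arbitrary, and the exceptional error law within (2) is identified exactly. The effect also differs from the ancillarity paradox of Brown (1990), because our designs are fixed.

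## 2. A CRITERION FOR IMPROVING ON THE UNIFORM PRIOR

We first put (1) in canonical form. After reordering the observations and transforming $\beta$ linearly, we may assume that the first $p$ rows of $A$ form the identity matrix. Let

$$T=(X_1,\ldots,X_p)',\qquad R=(X_i-a_i'T)_{i>p},\qquad Z=Y-BT,\qquad U=T-\beta .$$

The data are equivalent to $(T,R,Z)$, and $(U,R,Z)$ has the parameter-free density

$$w(u,r,z)=\prod_{i\le p}f(u_i)\prod_{i>p}f(r_i+a_i'u)\prod_{k\le n}f(z_k+b_k'u). \tag{4}$$

We also write $w$ for its marginal and conditional densities. When $m=p$, the variable $r$ is omitted. The letters $c$ and $C$ denote positive constants that may change from line to line.

Under the uniform prior, the posterior of $t-\beta$ given $x$ is the law of $U$ given $R=r$, and $\hat p_U(y|x)=w(z|r)$. The risk of $\hat p_U$ is constant, and it is finite because $f$ is bounded and $Z$ has finite variance. We denote the risk reduction of $\hat p$ by

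$$\Delta(\beta,\hat p)=R_{KL}(\beta,\hat p_U)-R_{KL}(\beta,\hat p).$$

Finally, let $m_\pi(x)=E[\pi(t-U)|R=r]$ and $m_\pi(x,y)=E[\pi(t-U)|R=r,Z=z]$. The first lemma is the analogue of Lemmas 2 and 3 of George and Xu (2008).

**LEMMA 1.** *Suppose that $\pi=e^h$ is bounded and $|h(\beta)|\le C(1+\|\beta\|^2)$. Then $\hat p_\pi(y|x)=\hat p_U(y|x)\,m_\pi(x,y)/m_\pi(x)$, and*

$$\Delta(\beta,\hat p_\pi)=E_\beta\log m_\pi(X,Y)-E_\beta\log m_\pi(X). \tag{5}$$

**Proof.** By (4), the numerator and denominator of $\hat p_\pi$ are $w(r,z)m_\pi(x,y)$ and $w(r)m_\pi(x)$. Both expectations in (5) are finite, by the boundedness of $\pi$ and Jensen's inequality. ■

**LEMMA 2.** *Suppose in addition that $\int(1+\|\beta\|^2)\pi(\beta)\,d\beta<\infty$. Let $\eta=U-U^*$, where $U$ and $U^*$ are independent and identically distributed given $R$. Then for every $\hat p$,*

$$\int\Delta(\beta,\hat p)\pi(\beta)\,d\beta\le E\int\pi(\beta)\{h(\beta)-h(\beta+\eta)\}\,d\beta. \tag{6}$$

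**Proof.** The left side is maximized by $\hat p_\pi$, so we may use (5). By the convexity of $s\log s$,

$$\int\pi(\beta)E_\beta\log m_\pi(X,Y)\,d\beta=\int w(r,z)\,m_\pi\log m_\pi\;dt\,dr\,dz\le\int\pi h\,d\beta .$$

By the concavity of the logarithm, $E_\beta\log m_\pi(X)\ge Eh(\beta+\eta)$. ■

For the $N_p(0,vI)$ prior, the bound (6) is $E\|\eta\|^2/(2v)$. Letting $v\to\infty$ confirms that $\hat p_U$ is minimax, and hence so is anything that dominates it.

To measure how much $Z$ reveals about $U$ at each frequency, let

$$\psi(\xi)=\iint\left|\int e^{i\xi'u}\{w(u,r,z)-w(u,r)w(z|r)\}\,du\right|^2dz\,dr .$$

The next result has the form of the transience test of Chung and Fuchs (1951). Its last step is the duality argument behind the admissibility condition of Stein (1955).

**THEOREM 1.** *Suppose that (2) holds and that*

$$\int_{\|\xi\|<\delta}\frac{d\xi}{\psi(\xi)}<\infty\quad\text{for some }\delta>0. \tag{7}$$

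*Then there are a predictive density $\hat p$ and $c>0$ such that $\Delta(\beta,\hat p)\ge ce^{-\lambda\|\beta\|}$ for all $\beta$.*

**Proof.** Let $\kappa(u)=e^{-\lambda\|u\|}$. By (2) and (4), $w(u,r,z)$ and $w(u,r)$ are at most $C\kappa(u)$, and $w(z|r)\le C$. Let $\mathcal S$ be the set of functions $s(t,r,z)$ such that $|s|\le1/2$ and $\int s\,w(z|r)\,dz=0$ almost everywhere. For $s\in\mathcal S$, $\hat p=(1+s)\hat p_U$ is a predictive density, and

$$\Delta(\beta,\hat p)=E_\beta\log(1+s)\ge E_\beta(s-s^2).$$

Fix a finitely supported probability measure $\mu$ on $\mathbb R^p$. No constant below depends on $\mu$. Define

$$M(t,r,z)=\int w(t-\beta,r,z)\,\mu(d\beta),\qquad M(t,r)=\int M(t,r,z)\,dz,$$

$$N(t,r,z)=M(t,r,z)-M(t,r)w(z|r),\qquad S=\sup_t(\kappa*\mu)(t).$$

Then $M(t,r,z)$, $M(t,r)$ and $|N|$ are at most $CS$, and $\int N\,dz=0$. By Plancherel's theorem, $\|N\|_2^2$ is a constant multiple of $\int|\hat\mu|^2\psi$, where $\hat\mu$ is the Fourier transform of $\mu$.

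Choose a nonzero integrable $k_0\ge0$ whose Fourier transform is supported in $\|\xi\|<\delta$. Because $\kappa(u-v)\ge\kappa(u)\kappa(v)$, we have $k_0*\kappa\ge c\kappa$. Fourier inversion, the Cauchy–Schwarz inequality and (7) now give

$$S\le C\sup_t(k_0*\kappa*\mu)(t)\le C\int_{\|\xi\|<\delta}|\hat\mu(\xi)|\,d\xi\le C\|N\|_2. \tag{8}$$

Next let $\bar N(t,r)=\int N\,w(z|r)\,dz$ and $s=\gamma(N-\bar N)/S$. This $s$ belongs to $\mathcal S$ for a small constant $\gamma>0$. We have

$$\int E_\beta s\,\mu(d\beta)=\int sM=\int sN=\frac{\gamma\|N\|_2^2}{S}.$$

Also, because $\bar N^2\le C\int N^2dz$,

$$\int E_\beta s^2\,\mu(d\beta)\le\frac{2\gamma^2}{S^2}\left\{\int N^2M+\int\bar N^2M(t,r)\,dt\,dr\right\}\le\frac{C\gamma^2\|N\|_2^2}{S}.$$

Taking $\gamma$ small enough and using (8), we obtain

$$\int E_\beta(s-s^2)\,\mu(d\beta)\ge cS\ge c\int\kappa\,d\mu .$$

The set $\mathcal S$ is convex and weak-star compact in $L^\infty$. The function $\int\{E_\beta(s-s^2)-c\kappa(\beta)\}\,\mu(d\beta)$ is affine in $\mu$, and it is concave and weak-star upper semicontinuous in $s$. Under these conditions, the maximum over $s$ and the infimum over $\mu$ may be interchanged (Fan, 1953). Hence a single $s\in\mathcal S$ works for every $\mu$, and in particular for every point mass. ■

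## 3. DOMINATION FOR A SINGLE FUTURE OBSERVATION

In this section $B=b'$, $p\ge3$, and (2) holds. We discard any zero rows of $A$, because they have no effect on $\hat p_U$. We call a subset of $\mathbb R^p$ *thin* if some nonzero polynomial vanishes on it. A finite union of thin sets is thin.

Let $\phi_r(\xi)=E[e^{i\xi'U}|R=r]$, and let $\hat f$ be the characteristic function of $f$. Plancherel's theorem in $z$ gives

$$\psi(\xi)=c\iint w(r)^2|\hat f(\tau)|^2\,\big|\phi_r(\xi+\tau b)-\phi_r(\xi)\phi_r(\tau b)\big|^2\,d\tau\,dr. \tag{9}$$

By (2) and the continuity of translation in $L^1$, the product $w(r)\phi_r(\xi)$ is jointly continuous in $r$ and small complex $\xi$, and it is analytic in $\xi$. From now on, $r$ ranges over the open set $\{w(r)>0\}$.

Each $r_0$ in this set has a bounded neighborhood $\mathcal N$ on which $w(r)$ is bounded below and $|\phi_r-1|\le1/2$ on a fixed complex ball about $0$. We may therefore define

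$$K_r(\xi)=\log\{\phi_r(\xi)\phi_r(-\xi)\}=\sum_{k=2,4,\ldots}P_{k,r}(\xi),$$

where $P_{k,r}$ is a real homogeneous polynomial of degree $k$ and $P_{2,r}$ is negative definite. Let

$$V_b=\operatorname{span}\{\nabla P_{k,r}(b):\text{all }k,r\}.$$

Our first step shows that (7) can fail only if the functions $K_r$ satisfy an exact additivity relation.

**LEMMA 3.** *If $b\ne0$ and (7) fails, then the following hold.*

*(i) $\dim V_b\le2$.*

*(ii) If $\dim V_b=2$, then for each $v\perp V_b$ and each $r$ there is an odd analytic curve $\xi(s)=sv+O(s^3)$ such that*

$$K_r(\xi(s)+\tau b)=K_r(\xi(s))+K_r(\tau b)\quad\text{for all small } s,\tau. \tag{10}$$

**Proof.** Let $D_r(\xi,\tau)=K_r(\xi+\tau b)-K_r(\xi)-K_r(\tau b)$. Let $\mathcal G$ be the linear span of the analytic germs at $0$ of the form

$$G(\xi)=\iint\chi(r,\tau)D_r(\xi,\tau)\,d\tau\,dr .$$

Here $\chi$ is bounded and supported in $\mathcal N\times[-\tau_0,\tau_0]$, with $\mathcal N$ as above and $\tau_0$ small depending on $\mathcal N$. On this set, the weight in (9) is bounded below, and for small real $\xi$,

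$$|D_r(\xi,\tau)|\le8|\phi_r(\xi+\tau b)-\phi_r(\xi)\phi_r(\tau b)|.$$

By the Cauchy–Schwarz inequality, each $G\in\mathcal G$ therefore satisfies $G^2\le C\psi$ near $0$. Moreover, $G(0)=0$ and $\nabla G(0)=\iint\chi(r,\tau)\nabla K_r(\tau b)\,d\tau\,dr$. As $G$ varies, these gradients fill out $V_b$.

If $\dim V_b\ge3$, three members of $\mathcal G$ can be completed to a system of local coordinates. Then $1/\psi\le C/(G_1^2+G_2^2+G_3^2)$ is integrable near $0$. This proves (i).

If $\dim V_b=2$, choose analytic local coordinates $(G_1,G_2,y)$ with $G_1,G_2\in\mathcal G$ and $y\in\mathbb R^{p-2}$. The manifold $\mathcal Z=\{G_1=G_2=0\}$ has tangent space $V_b^\perp$ at $0$. Suppose that the restriction $g(y)$ of some $G\in\mathcal G$ to $\mathcal Z$ is not identically zero. Because $G=g(y)+O(|G_1|+|G_2|)$, we have $\psi\ge c\{G_1^2+G_2^2+g(y)^2\}$ near $0$. Integrating first over $G_1$ and $G_2$ bounds the integral in (7) by

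$$C\int\{1+|\log|g(y)||\}\,dy .$$

This is finite, because the logarithm of the modulus of a nonzero real analytic function is locally integrable. Thus, if (7) fails, every $G\in\mathcal G$ vanishes on $\mathcal Z$ near $0$.

For fixed $\mathcal N$, the functions $G$ are analytic on a common ball, so they vanish on a common neighborhood of $0$ in $\mathcal Z$. Since $\chi$ is arbitrary and $D_r$ is continuous in $(r,\tau)$, $D_r$ vanishes there too.

Finally, $D_r(-\xi,\tau)=D_r(\xi,-\tau)$, so $\mathcal G$ is preserved by $\xi\mapsto-\xi$. Hence $\mathcal Z$ is symmetric about $0$, and it is the graph of an odd analytic function over $V_b^\perp$. The curve lying over $sv$ satisfies (10). ■

The next lemma determines the functions for which (10) can hold at many points $b$.

**LEMMA 4.** *Let $K=-\|\xi\|^2+P_4+P_6+\cdots$ be an even real analytic germ on $\mathbb R^p$, $p\ge3$, that is not a polynomial. Suppose that for all $b$ in a set $E$ that is not thin:*

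*(a) the vector $b$ and all the $\nabla P_k(b)$ lie in a two-dimensional subspace $V_b$;*

*(b) for every $v\perp V_b$, $K$ satisfies (10) along an odd analytic curve $\xi(s)=sv+O(s^3)$.*

*Then $K(\xi)=-\|\xi\|^2+\Phi(\theta'\xi)$ for some vector $\theta\ne0$ and some analytic $\Phi$.*

**Proof.** *Step 1. The $P_k$ are multiples of powers of one polynomial.* The coefficient of $s^2$ in (10) gives $v'H(K)(\tau b)v=-2\|v\|^2$. Therefore, for $b\in E$ and $v\perp V_b$,

$$v'\nabla P_k(b)=0\quad\text{and}\quad v'H(P_k)(b)v=0,\qquad k\ge4. \tag{11}$$

Fix $d\ge4$ with $P=P_d\ne0$. By (11), $P$ is not a multiple of $\|\xi\|^d$. So the Gram determinant $\Gamma(b)$ of $b$ and $\nabla P(b)$ is a nonzero polynomial.

On the dense open set $O=\{\Gamma\ne0\}$, let $T_b=\{b,\nabla P(b)\}^\perp$. For $b\in E\cap O$, this equals $V_b^\perp$. The projection onto $T_b$, multiplied by $\Gamma(b)$, has polynomial entries. Consequently, a polynomial identity in $(b,v)$ that holds for $v\in T_b$ and $b$ in a nonthin subset of $O$ holds for all $b\in O$ and $v\in T_b$. This applies to (11).

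We may thus write $\nabla P_k=\alpha_kb+\gamma_k\nabla P$ on $O$, with smooth coefficients. Differentiating in a direction $v\in T_b$ and taking the inner product with $v$ gives $\alpha_k\|v\|^2=0$ by (11). Hence $\alpha_k=0$, and Euler's identity gives $d\cdot P\,\nabla P_k=kP_k\nabla P$. It follows that $P_k^d$ is a constant multiple of $P^k$.

Write $P$ as a constant times a power of a homogeneous polynomial $F$ whose irreducible factors have multiplicities with greatest common divisor one. By unique factorization, each $P_k$ is a constant times a power of $F$. Therefore

$$K(\xi)=-\|\xi\|^2+\Phi(F(\xi)),$$

where $\Phi$ is a convergent power series that is not a polynomial. Let $q$ be the degree of $F$. If $q=1$ we are done, so suppose that $q\ge2$.

*Step 2. $F$ is constant on $b+T_b$.* Take $b\in E\cap O$ with $F(b)\ne0$, and $v\in T_b$. Equation (10) becomes

$$\Phi(F(\xi(s)+\tau b))-\Phi(\tau^qF(b))=\Phi(F(\xi(s)))+2\tau b'\xi(s), \tag{12}$$

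whose right side is affine in $\tau$. Expand

$$F(\xi(s)+\tau b)-\tau^qF(b)=\sum_{j\ge1}s^j\ell_j(\tau),$$

where each $\ell_j$ is a polynomial of degree at most $q-1$.

Suppose that $\ell_j$ is the first of these that is nonzero. The coefficient of $s^j$ in (12) shows that $\Phi'(\tau^qF(b))\ell_j(\tau)$ is affine in $\tau$, where $\Phi'$ is the derivative of $\Phi$. Hence $\Phi'(\tau^qF(b))$ is a rational function of $\tau$ of degree at most $q-1$. It is unchanged when $\tau$ is multiplied by a $q$th root of unity, so it takes values at $q$ distinct points and must be constant. This is impossible, because $\Phi$ is not a polynomial.

Thus $F(\xi(s)+\tau b)=\tau^qF(b)$ for all $\tau$. Setting $\tau=s$, dividing by $s^q$ and letting $s\to0$ gives

$$F(b+v)=F(b). \tag{13}$$

By the extension principle of Step 1, (13) holds for all $b\in O$ and $v\in T_b$.

*Step 3. A contradiction.* Let $b_0$ maximize $|F|$ on the unit sphere, and scale $F$ so that $F(b_0)=1$. Let

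$$N(b)=\nabla F(b)-qF(b)\,b/\|b\|^2$$

be the component of $\nabla F(b)$ orthogonal to $b$. Near $b_0$, we have $b\in O$ exactly when $N(b)\ne0$, and then $T_b=\{b,N(b)\}^\perp$. Also $N(b_0)=0$, and for $y\perp b_0$,

$$N(b_0+sy)=sJy+O(s^2),$$

where $J$ is the symmetric operator $H(F)(b_0)-qI$ on $b_0^\perp$.

Call $\nu$ a limit normal if it is a limit of $N(b)/\|N(b)\|$ along a sequence in $O$ tending to $b_0$. At least one limit normal exists, and every unit vector in the range of $J$ is one. For any limit normal $\nu$, passing to the limit in (13) gives

$$F(b_0+v)=1,\quad\text{and hence}\quad v'Jv=-q\|v\|^2,\qquad\text{for all }v\in\{b_0,\nu\}^\perp. \tag{14}$$

Because $p\ge3$, (14) shows that $J\ne0$. Nor can $J$ have rank one, for with $\nu$ spanning its range, $J$ would vanish on $\{b_0,\nu\}^\perp$. So there are infinitely many limit normals, and the polynomial $F(b_0+v)-1$ vanishes on infinitely many hyperplanes of $b_0^\perp$. It therefore vanishes on all of $b_0^\perp$. By homogeneity, $F(\xi)=(b_0'\xi)^q$, which contradicts the choice of $F$ when $q\ge2$. ■

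So far, the independence of the errors in $X$ has played little part. We now use it, together with two classical results (see Lukacs, 1970). By Marcinkiewicz's theorem, a characteristic function that equals the exponential of a polynomial near $0$ is normal. By Cramér's theorem, the factors of a normal characteristic function are normal. The differencing in part (ii) below is the device used for the Darmois–Skitovich theorem (see Kagan, Linnik, and Rao, 1973).

**LEMMA 5.** *The density $f$ is normal if either*

*(i) every $K_r$ is a polynomial, or*

*(ii) all the $K_r$ are invariant under the same nontrivial one-parameter group of rotations, in some linear coordinates.*

**Proof.** (i) By the two theorems, $U$ given $R=r$ is normal. Thus $\log w(u,r)$ agrees almost everywhere with a quadratic in $u$. As $f$ is bounded and $f(u_1)$ is a factor of $w(u,r)$, $\log f$ is essentially bounded on compact sets. In particular, $w(r)>0$ for all $r$. Differentiating three times in $u_1$ gives

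$$\sum_{i=1}^m a_{i1}^3(\log f)'''(\varepsilon_i)=0$$

in the sense of distributions on $\mathbb R^m$. Since $a_{11}=1$, $(\log f)'''$ is constant. So $\log f$ is a polynomial of degree at most three, and integrability makes $f$ normal.

(ii) By analyticity, each $|\phi_r|^2$ is invariant on all of $\mathbb R^p$. Now $\int w(r)^2|\phi_r(\xi)|^2dr$ is the Fourier transform of

$$\iint w(u,r)w(u+\eta,r)\,du\,dr=\prod_{i=1}^m g(a_i'\eta),\qquad g(s)=\int f(t)f(t+s)\,dt .$$

This continuous function of $\eta$ is therefore invariant under the transposed group. Restrict it to a two-dimensional subspace on which that group acts by nontrivial rotations. For small $\eta\in\mathbb R^2$ and every planar rotation $Q$, we obtain

$$\sum_i\log g(\tilde a_i'\eta)=\sum_i\log g(\tilde a_i'Q\eta), \tag{15}$$

where the vectors $\tilde a_i\in\mathbb R^2$ are not all zero because $A$ has full rank.

Fix a nonzero $\tilde a$ among the $\tilde a_i$, and choose $Q$ so that no nonzero $Q'\tilde a_i$ is parallel to it. The terms of (15) with $\tilde a_i=c_i\tilde a$, $c_i\ne0$, sum to $\ell(\tilde a'\eta)$, where $\ell(s)=\sum\log g(c_is)$. Each remaining term is annihilated by a difference operator in a direction that is not orthogonal to $\tilde a$. Applying these operators in turn shows that all differences of $\ell$ of some fixed order vanish near $0$. Since $\ell$ is continuous, it is a polynomial there.

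Now $g/g(0)$ is the characteristic function of the density proportional to $|\hat f|^2$. By Marcinkiewicz's theorem, $\prod\{g(c_is)/g(0)\}$ is a normal characteristic function, and by Cramér's theorem so is $g/g(0)$. Hence $|\hat f|^2$ is a Gaussian function. A second application of Cramér's theorem shows that $f$ is normal. ■

Combining Theorem 1 with Lemmas 3–5 gives our main result.

**THEOREM 2.** *Let $p\ge3$, let $A$ have full rank, and let $f$ be a nonnormal density satisfying (2). There is a nonzero homogeneous polynomial $\Pi$, depending on $A$ and $f$, with the following property. If $B=b'$ and $\Pi(b)\ne0$, then there are a predictive density $\hat p$ and $c>0$ such that*

$$R_{KL}(\beta,\hat p)\le R_{KL}(\beta,\hat p_U)-ce^{-\lambda\|\beta\|}\quad\text{for all }\beta,$$

*in the coordinates of Section 2. In particular, $\hat p$ is minimax and $\hat p_U$ is inadmissible.*

**Proof.** Let $E$ be the set of $b\ne0$ that satisfy conclusions (i) and (ii) of Lemma 3. This set is a cone, so if a polynomial vanishes on it, then so do its homogeneous components. By Theorem 1 and Lemma 3, it suffices to show that $E$ is thin.

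Let $\varrho=\max_b\dim V_b$. The set $\{b:\dim V_b<\varrho\}$ is thin, because a nonzero minor formed from the $\nabla P_{k,r}$ vanishes on it. If $\varrho\ge3$, this completes the proof.

Otherwise, by Lemma 5(i), some $K_{r_0}$ is not a polynomial. Change the coordinates of $\xi$ and $b$ linearly so that $P_{2,r_0}=-\|\xi\|^2$. Then $b\in V_b$ for all $b$. If $\varrho=1$, every $K_r$ has a radial gradient and so is rotation invariant, contrary to Lemma 5(ii).

Suppose finally that $\varrho=2$ and $E$ is not thin. Lemma 4 applies on $E\cap\{\dim V_b=2\}$ and gives $K_{r_0}=-\|\xi\|^2+\Phi(\theta'\xi)$, with $\Phi$ not a polynomial. Thus $V_b=\operatorname{span}\{b,\theta\}$ on a dense set of $b$. Since $p\ge3$, there is a nonzero skew-symmetric matrix $\Omega$ with $\Omega\theta=0$. Then $(\Omega b)'\nabla P_{k,r}(b)=0$ for all $b$, $k$ and $r$. So every $K_r$ is invariant under the rotations $e^{s\Omega}$, again contrary to Lemma 5(ii). ■

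Because $\Pi$ is homogeneous, Theorem 2 also covers almost every design point in a model with an intercept, where one coordinate of $b$ is fixed at $1$. It extends to several future observations as follows.

**COROLLARY 1.** *Under the conditions of Theorem 2, $\hat p_U$ is inadmissible for every $B$ that has a row $b'$ with $\Pi(b)\ne0$.*

**Proof.** Take this to be the first row, and write $\hat p_U(y|x)=\hat p_U(y_1|x)\,\hat p_U(y_2,\ldots,y_n|x,y_1)$. Replacing the first factor by the density in Theorem 2 lowers the risk by the same amount as there. ■

## 4. EXPLICIT DOMINATING PRIORS

We now look for improvements that can be written down. The estimates $T-E[U|R]$ and $T-E[U|R,Z]$ are the Pitman estimates of $\beta$ based on $X$ and on $(X,Y)$. Their covariance matrices are

$$\Sigma_A=E\operatorname{Cov}(U|R),\qquad\Sigma_C=E\operatorname{Cov}(U|R,Z),$$

which reduce to the matrices in (3) under normality. Their difference is the covariance matrix of $E[U|R,Z]-E[U|R]$. Hence

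$$(\Sigma_A-\Sigma_C)v=0\quad\text{if and only if}\quad E[v'U|R,Z]=E[v'U|R]\ \text{ a.s.} \tag{16}$$

The next result shows that a flattened version of the scaled harmonic prior works whenever this difference has rank at least three. The method of expanding the risk under a slowly varying perturbation is that of Brown (1966, 1979). Condition (2) is not needed.

**THEOREM 3.** *Let $k\ge3$, and suppose that a $k\times p$ matrix $L$ satisfies $L[\Sigma_A-\Sigma_C]L'=I$. Let $0<\alpha<k-2$, with $\int|t|^{2+2\alpha}f(t)\,dt<\infty$. For all sufficiently large $\gamma$, the prior*

$$\pi(\beta)=(\gamma^2+\|L\beta\|^2)^{-\alpha} \tag{17}$$

*satisfies*

$$\Delta(\beta,\hat p_\pi)\ge\frac{\alpha(k-2-\alpha)}{\gamma^2+\|L\beta\|^2}\quad\text{for all }\beta .$$

*Thus $\hat p_\pi$ is minimax and dominates $\hat p_U$. The prior is proper if $k=p$ and $\alpha>p/2$.*

**Proof.** Let $\gamma\ge1$, $\theta=L\beta$, $\rho^2=\gamma^2+\|\theta\|^2$ and $h(\theta)=-\alpha\log\rho^2$. Let $g$ and $H$ be the gradient and Hessian of $h$ at $\theta$. Derivatives of $h$ of order $j=1,2,3$ are $O(\rho^{-j})$ within distance $\rho/2$ of $\theta$.

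We treat the two terms of (5) together. Let $\mathcal F$ stand for either $R$ or $(R,Z)$, and let $\Sigma$ be the corresponding matrix $\Sigma_A$ or $\Sigma_C$. Let $U^*$ be a conditionally independent copy of $U$ given $\mathcal F$, and put

$$W=L(U-U^*),\qquad\bar W=E[W|U,\mathcal F],\qquad D=h(\theta+W)-h(\theta).$$

Then $EW=0$, $EWW'=2L\Sigma L'$ and $E\bar W\bar W'=L\Sigma L'$. Moreover,

$$m_\pi/\pi(\beta)=1+S,\qquad\text{where } S=E[e^D-1\,|\,U,\mathcal F].$$

Write

$$e^D-1=g'W+\tfrac12W'(H+gg')W+e_\rho .$$

For $\|W\|\le\rho/2$, Taylor's theorem gives $|e_\rho|\le C\|W\|^3/\rho^3$ and $|D|\le C\|W\|/\rho$. For all $W$, we have $e^{|D|}\le(1+\|W\|)^{2\alpha}$, because $\rho$ is a 1-Lipschitz function of $\theta$ that is at least $1$. Considering $\|W\|\le\rho/2$ and $\|W\|>\rho/2$ separately, we find

$$\rho^2|e_\rho|+\rho^2(e^D-1-D)\le C(1+\|W\|)^{2+2\alpha}, \tag{18}$$

and the right side is integrable.

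Now take any sequence of pairs $(\gamma,\theta)$ with $\rho\to\infty$. By dominated convergence,

$$ES=\operatorname{trace}\{(H+gg')L\Sigma L'\}+o(\rho^{-2}).$$

By (18), $\rho(S-g'\bar W)\to0$ almost surely. The function $\omega(S)=S-\log(1+S)$ is nonnegative and convex. Jensen's inequality and (18) therefore bound $\rho^2\omega(S)$ by a fixed integrable variable. Since $\omega(S)\sim S^2/2$ at $0$ and $\rho g$ is bounded, dominated convergence gives

$$E\omega(S)=\tfrac12g'L\Sigma L'g+o(\rho^{-2}).$$

Consequently,

$$E_\beta\log m_\pi=\log\pi(\beta)+\operatorname{trace}\{(H+\tfrac12gg')L\Sigma L'\}+o(\rho^{-2}).$$

Substituting in (5) yields

$$\Delta(\beta,\hat p_\pi)=-\operatorname{trace}H-\tfrac12\|g\|^2+o(\rho^{-2})=\frac{2\alpha k}{\rho^2}-\frac{(4\alpha+2\alpha^2)\|\theta\|^2}{\rho^4}+o(\rho^{-2}).$$

The leading terms are at least $2\alpha(k-2-\alpha)/\rho^2$. Because $\rho\ge\gamma$, the claim holds for all $\beta$ once $\gamma$ is large. ■

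The leading term in the last display is $-2\operatorname{trace}\{H(\sqrt\pi)[\Sigma_A-\Sigma_C]\}/\sqrt\pi$, the counterpart of the expression in Theorem 1(ii) of George and Xu (2008). What changes outside the normal model is the rank of the matrix. In the following examples, a single future observation makes it nonsingular. In both, $p\ge3$, $A$ is any full rank matrix, and $B=b'$.

**Example (Laplace and logistic errors)**

Suppose that $ce^{-\lambda|t|}\le f(t)\le Ce^{-\lambda|t|}$, as holds for these two densities. We show that $\Sigma_A-\Sigma_C$ is nonsingular for all $b$ outside a thin cone.

Let $v$ satisfy (16). Multiplying that identity by $e^{-i\tau Z}$ and conditioning on $R$ gives

$$v'\nabla\log\phi_r(\tau b)=v'\nabla\log\phi_r(0)\quad\text{for small }\tau.$$

Hence $v'\nabla K_r(\tau b)=0$, so $v\perp V_b$. It therefore suffices to find one $b$ with $\dim V_b=p$, for then a homogeneous $p\times p$ minor is not identically zero.

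Suppose that there is none, and fix $r$. By Cramer's rule, there is a nonzero polynomial vector field $F$ with $F(\xi)'\nabla P_{k,r}(\xi)=0$ for all $k$. The Taylor coefficients in $\tau$ of

$$E[e^{\tau\xi'(U-U^*)}|R=r]$$

are polynomials in the $P_{k,r}(\xi)$. They are thus constant along the flow of $F$, and so is the radius of convergence of the series.

Now $w(u,r)$ is bounded above and below by multiples of $\exp(-\lambda\sum_i|a_i'u|)$. The radius of convergence is therefore the reciprocal of the norm of $\xi$ whose unit ball is the polytope $\lambda\sum_i[-a_i,a_i]$. On the open cone over any facet, this norm is linear. So $F$ is orthogonal to that facet's normal on an open set, and hence everywhere. The facet normals span $\mathbb R^p$, which gives the contradiction $F=0$.

For almost every $b$, Theorem 3 thus applies with $k=p$ and any $0<\alpha<p-2$. The harmonic exponent $\alpha=(p-2)/2$ gives

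$$\pi(\beta)=\{\gamma^2+\beta'[\Sigma_A-\Sigma_C]^{-1}\beta\}^{-(p-2)/2},$$

which dominates the uniform prior for large $\gamma$. When $p\ge5$, any $\alpha\in(p/2,p-2)$ gives a proper Bayes minimax procedure for one future observation.

**Example (Student errors)**

Let $f(t)\propto(1+t^2)^{-(\nu+1)/2}$ with $\nu>2$, so that (2) fails. We show that $\Sigma_A-\Sigma_C$ is again nonsingular for almost every $b$. Suppose that all coordinates of $b$ are nonzero in the canonical form, and let $v$ satisfy (16). By continuity, $E[v'U|R=r,Z=z]$ does not depend on $z$, for every $r$.

If $m>p$, divide the numerator and denominator of this conditional mean by $f(r_m)$, and let $r_m\to\infty$. The ratio $f(r_m+a_m'u)/f(r_m)$ tends to $1$ and is at most $C(1+\|u\|)^{\nu+1}$. To justify passing to the limit, note that at each $u$, one of the $p+1$ linear forms $u_1,\ldots,u_p,b'u$ has modulus at least $c\|u\|$. Its factor in (4) absorbs $(1+\|u\|)^{\nu+1}$. The other $p$ forms are linearly independent, so their factors make $1+\|u\|$ integrable.

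Thus the conditional mean remains free of $z$ when the last observation is deleted. Repeating the argument reduces us to $m=p$, where $E[v'U|Z]=0$. Since $\hat f>0$, taking Fourier transforms gives

$$\sum_{j=1}^pv_j\,\omega(\tau b_j)=0\quad\text{for all }\tau,\qquad\omega=-\frac{d}{d\tau}\log\hat f. \tag{19}$$

The function $\omega$ is odd. On $\tau>0$, it is the ratio of the modified Bessel functions of the second kind of orders $\nu/2-1$ and $\nu/2$. It is analytic there, with limits $0$ at the origin and $1$ at infinity.

The translates of $s\mapsto\omega(e^s)$ span an infinite-dimensional space. Otherwise this function would be a bounded exponential polynomial, and hence a trigonometric polynomial, which cannot have two different limits. So there are $\tau_1,\ldots,\tau_p>0$ for which $\det[\omega(\tau_ib_j)]$ is not identically zero on the positive orthant. By analyticity and oddness, this determinant is nonzero for almost every $b$, and then (19) forces $v=0$.

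For almost every $b$, the prior (17) with $k=p$, $0<\alpha<\min\{p-2,(\nu-2)/2\}$ and large $\gamma$ therefore dominates the uniform prior.

## 5. ADMISSIBILITY AND A CHARACTERIZATION OF NORMAL ERRORS

It remains to show that the assumptions of nonnormality and $p\ge3$ are both needed. We use the method of Blyth (1951). Brown, George, and Xu (2008) and Li and Komaki (2026) obtained the corresponding results for normal means and Gamma scales.

**THEOREM 4.** *The procedure $\hat p_U$ is admissible if either*

*(i) $p\le2$ and (2) holds, or*

*(ii) $f$ is normal and $B$ has rank at most two.*

**Proof.** (i) Let $\pi_\epsilon=e^h$ with $h(\beta)=-(1+\|\beta\|^2)^{\epsilon/2}$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le1/4$ is small. Then $\|\nabla h\|\le\epsilon$. Because $\eta$ is symmetric, the right side of (6) equals

$$\frac12E\int\{\pi_\epsilon(\beta+\eta)-\pi_\epsilon(\beta)\}\{h(\beta+\eta)-h(\beta)\}\,d\beta .$$

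The integrand is at most $\|\eta\|^2e^{\epsilon\|\eta\|}\int_0^1(\pi_\epsilon\|\nabla h\|^2)(\beta+s\eta)\,ds$. By (2), the whole expression is thus at most $C\int\pi_\epsilon\|\nabla h\|^2d\beta$.

For $p=1$, this last integral is at most $\epsilon^2\int(1+\beta^2)^{\epsilon-1}d\beta\le C\epsilon^2$. For $p=2$, the substitution $s=(1+\|\beta\|^2)^{\epsilon/2}$ bounds it by $C\epsilon\int_1^\infty se^{-s}ds$. In both cases it tends to $0$ with $\epsilon$.

Suppose that $\Delta(\beta,\hat p)\ge0$ for all $\beta$, and let $\bar p=(\hat p+\hat p_U)/2$. By strict concavity, $\Delta(\beta,\bar p)\ge0$, with equality only if $\hat p=\hat p_U$ almost surely under $\beta$. Since $\pi_\epsilon\ge\pi_{\epsilon_0}$, Lemma 2 gives $\int\Delta(\beta,\bar p)\pi_{\epsilon_0}(\beta)\,d\beta=0$. Hence $\hat p=\hat p_U$ almost surely under almost every $\beta$. Integrating over $\beta$, the two densities agree almost everywhere on $\{w(r,z)>0\}$, which has probability one under every $\beta$. Their risks therefore coincide.

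(ii) The case $B=0$ is trivial. Otherwise, the law of $Y$ depends on $\beta$ only through a linear parameter $\theta$ of dimension one or two. By normality, $X$ splits into the least squares estimate $\hat\theta$ and an independent part $\tilde X$ whose law depends only on a complementary parameter. Moreover, $\hat p_U$ is the uniform prior procedure based on $\hat\theta$.

Suppose that $\Delta(\beta,\hat p)\ge0$ for all $\beta$. Fix the complementary parameter, and average $\hat p$ over $\tilde X$. By Jensen's inequality, this gives a procedure based on $\hat\theta$ whose risk is no larger than that of $\hat p$. By (i), its risk equals that of $\hat p_U$ for every $\theta$. Hence $\Delta(\beta,\hat p)=0$ for all $\beta$. ■

The argument for (ii) also shows that the exceptional cone in Theorem 2 cannot be removed. In a one-way layout, with $b$ selecting one cell, the observations from the other cells play the role of $\tilde X$. Then $\hat p_U$ is admissible for every $f$ satisfying (2). We have not determined the exceptional cone for general designs.

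Together, Theorems 2 and 4 answer the question posed in the introduction.

**COROLLARY 2.** *Let $f$ satisfy (2), and let $A$ be any $m\times p$ matrix of rank $p$. For the prediction of one future observation at $b$, the following are equivalent:*

*(i) $\hat p_U$ is admissible for every $b$;*

*(ii) $\hat p_U$ is admissible for a set of $b$ of positive Lebesgue measure;*

*(iii) $p\le2$ or $f$ is normal.*
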